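\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\NP}{\mathbb{NP}}
\newcommand{\pmtn}{\textit{pmtn}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\VSS}{\textsc{Vector Subset Sum}}
\newcommand{\spread}{\mathsf{spread}}
\newcommand{\test}{\mathsf{test}}

\begin{document}

\title{A Note on Preemptive Mean Flow-Time Scheduling\\ of Short Jobs on Parallel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bellenguez-Morineau, Chrobak, D\"urr and Prot proved that $P|\pmtn,r_j|\sum C_j$ is strongly $\NP$-hard. Their reduction uses long jobs. We study how much of the hardness remains when all processing times are integers not exceeding $p$. For fixed $p$, an instance with $N$ jobs can be solved in time $O(N^{p+1})$. We prove that this exponent is optimal up to an additive constant: under the Strong Exponential Time Hypothesis, time $O(N^{p-5-\varepsilon})$ is impossible for every $p\ge 7$ and $\varepsilon>0$. We also show that the problem is $\mathrm{W}[1]$-hard with parameter $p$, and that in the high-multiplicity encoding it is $\NP$-hard already for processing times $1$, $5$ and $6$. The three lower bounds hold for non-preemptive scheduling as well.
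\end{abstract}

\section{Introduction}
\label{sec:intro}

In~\cite{BCDP15}, Bellenguez-Morineau, Chrobak, D\"urr and Prot studied the problem $P|\pmtn,r_j|\sum C_j$. An instance has $m$ identical machines and $N$ jobs, and job $j$ comes with an integer release time $r_j\ge0$ and an integer processing time, or length, $p_j\ge1$. A job may be interrupted and later resumed on any machine. It cannot run before its release time or on two machines at once, and a machine runs one job at a time. We minimize the sum of the completion times $C_j$, which amounts to minimizing the mean flow time.

The problem is $\NP$-hard for two machines~\cite{DLY90}, and it is polynomial for any number of machines if all jobs have the same length~\cite{BBCDKS07}. Strong $\NP$-hardness was established in~\cite{BCDP15}, by a reduction that builds on~\cite{BK04} and replaces a faulty one from~\cite{BBCDKS07}. The job lengths in that reduction grow polynomially with the size of the instance, and some jobs stay in the system for most of the schedule. We ask how short the jobs can be made.

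For some related problems short jobs are easy. Makespan minimization without release times or preemption is strongly $\NP$-hard, but it is fixed-parameter tractable in the largest processing time $p_{\max}$~\cite{MW15}. For a constant number of lengths it is polynomial even in the \emph{high-multiplicity encoding}~\cite{GR20}, in which the number of machines and the number of copies of each job are written in binary. We show that $P|\pmtn,r_j|\sum C_j$ behaves differently in both respects.

\begin{theorem}\label{thm:lower}
The following statements hold for $P|\pmtn,r_j|\sum C_j$, and also for its non-preemptive version $P|r_j|\sum C_j$.
\begin{enumerate}
\item[(a)] In the high-multiplicity encoding the problem is $\NP$-hard, even if $p_j\in\{1,5,6\}$ for all $j$.
\item[(b)] The problem is $\mathrm{W}[1]$-hard with parameter $p=p_{\max}$, even if the jobs are listed one by one, all numbers are written in unary, and $p_j\in\{1,p-1,p\}$ for all $j$.
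\item[(c)] Assume the Strong Exponential Time Hypothesis (SETH). Then for every $p\ge7$ and $\varepsilon>0$, the instances with $p_j\in\{1,p-1,p\}$ cannot be solved in time $O(N^{p-5-\varepsilon})$.
\end{enumerate}
\end{theorem}

A simple dynamic program shows that there is little room for improvement.

\begin{theorem}\label{thm:upper}
For every fixed $p$, the instances of $P|\pmtn,r_j|\sum C_j$ with $p_{\max}\le p$ can be solved with $O(N^{p+1})$ arithmetic operations.
\end{theorem}

Thus, under SETH, the best exponent for the preemptive problem lies between $p-5$ and $p+1$. Theorem~\ref{thm:upper} also shows that, unless $\mathbb{P}=\NP$, part~(a) needs the high-multiplicity encoding. We leave open the exact exponent and the high-multiplicity problem with $2\le p_{\max}\le5$.

We know of no earlier lower bound of this kind for $P|\pmtn,r_j|\sum C_j$. Mnich and van Bevern~\cite[Open Problem~9]{MvB18} asked whether the problem is fixed-parameter tractable in the number of distinct lengths. Part~(b) gives hardness for the larger parameter $p_{\max}$. Tight SETH-based bounds for several non-preemptive problems were obtained in~\cite{BDW26}; there the exponent is governed by the number of machines.

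The proof of Theorem~\ref{thm:lower} has two steps. In Section~\ref{sec:program} we express a vector version of \textsc{Subset Sum} as a program whose only arithmetic operation adds a multiple of $(1,-2,1)$ to three adjacent registers. In Section~\ref{sec:simulation} we simulate such a program with $k$ registers by jobs of lengths $1$, $k+1$ and $k+2$. A large number is represented there by how many jobs are delayed, so no job has to be long. Section~\ref{sec:bounds} derives the two theorems.

From~\cite{BCDP15} we take the total delay as the working objective, and the use of unit jobs to shape the capacity of a schedule that has no idle time. Our bound on the delay is the usual Lagrangian relaxation of the machine capacities. Encoding \textsc{Subset Sum} in a narrow integer program with small coefficients, by repeated multiplication, is a known idea (see~\cite{GO18}), and SETH-based bounds for narrow integer programs appear in~\cite{FPRS23}. The work here is to force such a computation with short unweighted jobs that have no deadlines and may migrate freely.

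\section{A Program for Vector Subset Sum}
\label{sec:program}

An instance of {\VSS} consists of $n$ vectors in $\mathbb{N}^q$ and a target $v^*\in\mathbb{N}^q$. The question is whether some of the vectors add up to $v^*$. We write $T=\|v^*\|_1$, and we may assume that $n\ge1$, that $T\ge2$, and that no entry of any vector exceeds $T$.

A \emph{ring program} works on $k\ge4$ integer registers $x_0,\dots,x_{k-1}$, indexed modulo $k$ and initially zero. Let $u_i$ be the vector with entries $1,-2,1$ at positions $i-1,i,i+1$ and zeros elsewhere. The program is a sequence of instructions of two types, each with an integer constant $b$:
\begin{description}
\item[$\spread(i,b)$:] choose an integer \emph{multiplier} $z\ge b$ and add $zu_i$ to $x$;
\item[$\test(i,b)$:] check that $x_i=b$.
\end{description}
We require that the last $k$ instructions test all $k$ registers. A \emph{run} is a choice of all the multipliers, and it is \emph{accepting} if all tests succeed. The program is \emph{$U$-bounded} if all its constants have absolute value at most $U$ and, in case it has an accepting run, it has one in which all multipliers have absolute value at most $U$.

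\begin{theorem}\label{thm:program}
Given an instance of {\VSS}, let $U=2^{70q}\,T$. In polynomial time we can construct a $U$-bounded ring program, with $k=q+3$ registers and $O(nq^2\log T)$ instructions, that has an accepting run if and only if the instance has a solution.
\end{theorem}

We prove this theorem in the remainder of the section. Our program never executes $\spread(0,\cdot)$, and it tests register $0$ only at the very end. We can therefore cut the ring at this register and describe the state by a vector $x=(x_0,x_1,\dots,x_k)$, in which $x_0$ collects the contributions of $u_1$ and $x_k$ those of $u_{k-1}$. The true content of register $0$ is then $x_0+x_k$.

For $1\le i,j\le k-1$ with $|i-j|\le1$, the \emph{move} $[i,j]$ is the pair of instructions $\spread(i,-U)$, $\test(j,0)$. In an accepting run it adds to $x$ the unique multiple of $u_i$ that makes $x_j=0$. So we regard a move as a linear map on $\mathbb{Q}^{k+1}$, and we check later that the multipliers are integers of permitted size. The multiplier is $-x_j$ or $x_j/2$. Hence the matrix of a move has entries in $\frac12\mathbb{Z}$, and a move increases $\|x\|_\infty$ by a factor of at most $3$. If $[i,h]$ is also a move, then $[i,j]$ maps the hyperplane $x_h=0$ bijectively onto the hyperplane $x_j=0$, and $[i,h]$ is the inverse map.

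For $1\le i\le q+1$, let $Z_i$ be the hyperplane $x_{i+1}=0$. We call $x_i$ the \emph{working value} of a vector in $Z_i$. We build the program from two routines.

The routine $M_i:Z_i\to Z_i$, for $1\le i\le q+1$, multiplies the working value by $4$. It acts on positions $i-1,\dots,i+2$ as follows:
\[
(l,\,w,\,0,\,a)\;\xrightarrow{[i+1,i]}\;(l,\,0,\,2w,\,a-w)\;\xrightarrow{[i,i+1]}\;(l-2w,\,4w,\,0,\,a-w).
\]
Note that $M_i$ fixes every vector whose working value is $0$.

The routine $P_i:Z_i\to Z_{i+1}$, for $1\le i\le q$, carries the working value one position to the right and multiplies it by $-2$. It acts on positions $i-1,\dots,i+3$ as follows:
\begin{align*}
(l,\,w,\,0,\,2a,\,r)
&\;\xrightarrow{[i+2,i+2]}\;(l,\;w,\;a,\;0,\;r+a)\\
&\;\xrightarrow{[i+1,i]}\;(l,\;0,\;a+2w,\;-w,\;r+a)\\
&\;\xrightarrow{[i,i+1]}\;(l-a-2w,\;2a+4w,\;0,\;-w,\;r+a)\\
&\;\xrightarrow{[i+1,i+2]}\;(l-a-2w,\;2a+5w,\;-2w,\;0,\;r+a).
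\end{align*}
Before each of these six moves, one of the three entries that it affects is zero. So $M_i$ and $P_i$ are bijections, and their inverses consist of two and four moves, respectively.

Let $f=-2u_1-u_2=(-2,3,0,-1,0,\dots,0)$. Then $f\in Z_1$ and $M_1f=4f$. The next lemma provides $q$ accumulators to which the coefficient of $f$ can be added.

\begin{lemma}\label{lem:add}
There are linearly independent vectors $g_1,\dots,g_q$, all zero at positions $1$ and $2$, and routines $A_1,\dots,A_q$ of at most $12q$ moves each, with the following property. If
\begin{equation}\label{eq:state}
x=wf+\alpha_1g_1+\dots+\alpha_qg_q,
\end{equation}
then $A_i$ replaces $\alpha_i$ by $\alpha_i+w$, and $M_1$ replaces $w$ by $4w$. The other coefficients do not change.
\end{lemma}

\begin{proof}
For $1\le i\le q$ consider the map $S_i=M_i^{-1}P_i^{-1}M_{i+1}P_i$ on $Z_i$, composed from right to left. It fixes every vector with $x_i=0$. On positions $i-1,\dots,i+3$, its four factors successively give
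\[
(0,2,0,0,0)\to(-4,10,-4,0,0)\to(-4,18,-16,0,4)\to(1,8,0,-22,15)\to(5,2,0,-20,15).
\]
By linearity, $S_ix=x+\frac52x_ih_i$, where $h_i$ equals $(1,0,0,-4,3)$ on these positions and is zero elsewhere.

Let $R_i=P_{i-1}\cdots P_1$, where $R_1$ is the identity. This map takes $Z_1$ to $Z_i$ and multiplies the working value by $(-2)^{i-1}$. Put
\[
A_i=R_i^{-1}S_iR_i\qquad\text{and}\qquad g_i=\tfrac{15}{2}(-2)^{i-1}R_i^{-1}h_i .
\]
The routine $A_i$ has $8(i-1)+12\le12q$ moves, and $A_ix=x+\frac13x_1g_i$ for all $x\in Z_1$. The vector $h_i\in Z_i$ has working value $0$, so $g_i$ is zero at positions $1$ and $2$. Hence $M_1g_i=g_i$, and $x_1=3w$ in~\eqref{eq:state}. This gives the stated effects of $A_i$ and $M_1$.

Finally, $R_i^{-1}$ changes no position beyond $i+2$, so the last nonzero entry of $g_i$ is at position $i+3$. The vectors $g_i$ are therefore independent.
\end{proof}

Two more routines set the coefficient $w$. In a state with $x_2=0$, a $\spread$ at register $2$ with multiplier $z$, followed by the move $[1,2]$, adds $zu_2+2zu_1=-zf$.
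\begin{description}
\item[\emph{Guess}:] Execute $\spread(2,-1)$, $[1,2]$, $[2,1]$, $\spread(2,0)$, $\test(2,0)$. Starting from $w=0$, the first two steps set $w$ to an arbitrary integer that is at most $1$. The move $[2,1]$ then adds $-3wu_2$. The last two instructions must undo this with the multiplier $3w$, which they can do exactly when $w\ge0$. So the routine sets $w$ to either $0$ or $1$.
\item[\emph{Reset}:] Execute $\spread(2,-U)$, $[1,2]$, $\test(1,0)$. This sets $w$ to $0$.
\end{description}

Let $K=4^{12q}$. The program handles the input vectors one after another. For a vector $v$ it does the following.
\begin{enumerate}
\item Execute Guess, which sets $w$ to a bit $\beta_v$. Then apply $M_1$ exactly $12q$ times.
\item For $d=0,1,\dots,\lfloor\log_4T\rfloor$: apply each $A_i$ as many times as the digit of weight $4^d$ in the base-$4$ expansion of $v_i$, and then apply $M_1$.
\item Execute Reset.
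\end{enumerate}
These steps add $K\beta_vv$ to $(\alpha_1,\dots,\alpha_q)$. At the end, with $x^*=K\sum_iv^*_ig_i$, the program tests each register $i\ne0$ against $x^*_i$, and register $0$ against $x_0^*+x_k^*$. It has $O(nq^2\log T)$ instructions. Since $g_i=A_if-f$, the vector $2^{12q}g_i$ is integral and $\|g_i\|_\infty\le3^{12q+1}+3$. Thus all constants are integers of absolute value at most $U$.

\medskip
$(\Rightarrow)$ Consider an accepting run, and let $x$ be its final state. Both $x$ and $x^*$ lie in the span of $u_1,\dots,u_{k-1}$. A vector in this span satisfies $\sum_ix_i=\sum_iix_i=0$, so it is determined by its entries at positions $1,\dots,k-1$. Hence $x=x^*$, and the independence of the $g_i$ gives $\sum_v\beta_vv=v^*$.

\medskip
$(\Leftarrow)$ Let the bits $\beta_v$ describe a solution. We have to check that all the resulting multipliers are integers of absolute value at most $U$. Those of Guess, Reset and $M_1$ are integer multiples of $w$. Whenever a routine $A_i$ starts, all coefficients in~\eqref{eq:state} are multiples of $K=2^{24q}$, so all entries of $x$ are multiples of $2^{12q}$. Each move loses at most one factor of $2$, so the multipliers of $A_i$ are integers too.

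Between routines we have $0\le w\le4KT$ and $0\le\alpha_i\le KT$. Therefore
\[
\|x\|_\infty\le KT\bigl(12+q(3^{12q+1}+3)\bigr)\le2^{48q}\,T,
\]
and no multiplier exceeds $3^{12q}2^{48q}\,T\le U$ in absolute value. This proves Theorem~\ref{thm:program}.

\section{Simulating a Program by a Schedule}
\label{sec:simulation}

We refer to the interval $[t,t+1)$, for an integer $t\ge0$, as \emph{slot} $t$, and we identify a time interval with its set of slots. Every instance with integer data has an optimal schedule in which jobs start, stop and resume only at integer times~\cite{BBCDKS07}, so we consider only such schedules. Such a schedule gives each job $j$ a set of $p_j$ slots, none earlier than $r_j$, so that the \emph{load} of each slot, meaning the number of jobs that use it, is at most $m$. As in~\cite{BCDP15}, the \emph{delay} of job $j$ is $D_j=C_j-r_j-p_j$, and we minimize the total delay $\sum_jD_j$.

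Fix a $U$-bounded ring program with $k$ registers and $L\ge k$ instructions, and let $p=k+2$. We first write the program as a linear system. We use the letter $e$ for $\spread$ instructions and $\tau$ for tests, and we write $b_e$ and $b_\tau$ for their constants. Suppose that $e$ is a $\spread$ at register $i$ and that $\tau$ tests register $h$. Let $a_{\tau e}$ be the entry of $u_i$ at position $h$ if $\tau$ is the first test of $h$ after $e$, and let $a_{\tau e}=0$ otherwise. Let $b^-_\tau$ be the constant of the previous test of $h$, or $0$ if there is none. Put $d_\tau=b_\tau-b_\tau^--\sum_ea_{\tau e}b_e$. Comparing consecutive tests of each register, we see that the multipliers $b_e+y_e$ form an accepting run if and only if the $y_e$ are non-negative integers with
\begin{equation}\label{eq:system}
\sum_ea_{\tau e}\,y_e=d_\tau\qquad\text{for every test }\tau.
\end{equation}

The plan is to cut the time axis into blocks and to give the slots prices that drop by $1/k$ from each block to the next. Postponing a job by one unit takes it out of one slot and puts it into a later one. If these slots are exactly $k$ blocks apart, the saving in price equals the extra delay. Blocks at distance $k$ can thus exchange load for free, and together they will play the role of one register.

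\paragraph{Blocks.}
We partition $[0,\infty)$ into \emph{blocks} $B_c=[s_c,s_{c+1})$, $c=0,1,\dots$, with lengths $\lambda_c\in\{0,1,2,3\}$. Block $B_c$ \emph{belongs} to register $c\bmod k$. We start with $\lambda_0=3$ and $\lambda_1=\dots=\lambda_{k-1}=1$. Afterwards $\lambda_{c+k}=\lambda_c$, apart from changes caused by finitely many \emph{marked} blocks. These are of two kinds:
\begin{itemize}
\item a \emph{shift block} $B_c$ has $\lambda_c\ge1$, and it causes $(\lambda_{c+k-1},\lambda_{c+k})=(\lambda_{c-1}+1,\;\lambda_c-1)$;
\item a \emph{split block} $B_c$ has $\lambda_c=3$, and it causes $(\lambda_{c+k-1},\lambda_{c+k},\lambda_{c+k+1})=(\lambda_{c-1}+1,\;\lambda_c-2,\;\lambda_{c+1}+1)$.
\end{itemize}
To \emph{shift} or \emph{split at register $i$} means to mark accordingly the first block of register $i$ whose index exceeds that of the previous mark (initially, exceeds $0$) by at least $3k$. With marks this far apart, each one has taken effect before the next is placed. So we can speak of the current block length of each register.

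We go through the program in order. Between two instructions, one register, called the \emph{head}, has length $3$ and all others have length $1$. Two shifts at the head move it from register $i$ to register $i-1$, so we can bring it to any register, and no length becomes $0$ on the way.
\begin{itemize}
\item For $\spread(i,b)$, bring the head to $i$, split at $i$, and then shift at $i+1$ and at $i$. The lengths of registers $i-1,i,i+1$ change as $(1,3,1)\to(2,1,2)\to(2,2,1)\to(3,1,1)$.
\item For $\test(i,b)$, bring the head to $i+1$, and then shift at $i$, $i+1$, $i+1$ and $i$. The same three lengths change as $(1,1,3)\to(2,0,3)\to(2,1,2)\to(2,2,1)\to(3,1,1)$.
\end{itemize}
Let $\Phi$ be the index of the last mark plus $3k$, and let $H=s_\Phi$. There are $O(kL)$ marks, so $H=O(k^2L)$.

Let $\phi(t)$ be the index of the block that contains slot $t$. For $1\le\ell\le p$ define
\[
\eta_\ell(t)=k-\bigl(\phi(t+\ell)-\phi(t)\bigr).
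\]

\begin{lemma}\label{lem:eta}
(i) We have $\eta_p(t)=1$ if $t$ is the first slot of a marked block, $\eta_p(t)=-1$ if $t$ is the last slot of a split block, and $\eta_p(t)=0$ otherwise.

(ii) If $t$ is the last slot of a split block, then $\eta_{p-1}(t)=0$. For $\ell<p$ we have $\eta_\ell(t)\ge0$ for all $t$.
\end{lemma}

\begin{proof}
Let $W_c=s_{c+k}-s_c$. Then $W_0=p$ and $W_{c+1}-W_c=\lambda_{c+k}-\lambda_c$. It follows that
\begin{equation}\label{eq:window}
W_c=\begin{cases}p+1&\text{if $B_c$ is marked,}\\ p-1&\text{if $B_{c-1}$ is a split block,}\\ p&\text{otherwise.}\end{cases}
\end{equation}
Since $B_{c+k}=[s_c+W_c,\,s_{c+1}+W_{c+1})$, a slot $t\in B_c$ has $t+p\in B_{c+k}$, with two exceptions. If $t$ is the first slot of a marked block, then $t+p=s_{c+k}-1$, which lies in the nonempty block $B_{c+k-1}$. If $t$ is the last slot of a split block, then $t+p=s_{c+k+1}$, which lies in the nonempty block $B_{c+k+1}$. This proves~(i).

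If $t$ is the last slot of a split block, then $t-1$ is the middle slot of that block, so $\eta_{p-1}(t)=\eta_p(t-1)=0$. The rest of~(ii) follows from~(i), as $\eta_\ell(t)$ is non-increasing in $\ell$.
\end{proof}

\paragraph{Strands.}
A \emph{strand} is the union of a maximal sequence of nonempty blocks $B_c,B_{c+k},B_{c+2k},\dots$. The length of a register drops to $0$ once for each test of this register, and at no other time. So each test $\tau$ ends one strand $Q_\tau$, and these are all the finite strands. They are contained in $[0,H)$. Observe that if $\eta_\ell(t)=0$, then the slots $t$ and $t+\ell$ lie in the same strand.

\begin{lemma}\label{lem:split}
Let $B_c$ be the split block of an instruction $e$. All slots of $B_c$ and of its translate $B_c+p$ lie in finite strands, and for every test $\tau$ we have
\[
|(B_c+p)\cap Q_\tau|-|B_c\cap Q_\tau|=a_{\tau e}.
\]
\end{lemma}

\begin{proof}
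Let $e$ be a $\spread$ at register $i$. By Lemma~\ref{lem:eta}, the three slots of $B_c+p$ lie in $B_{c+k-1}$, $B_{c+k}$ and $B_{c+k+1}$. These blocks belong to the strands ended by the next tests of registers $i-1$, $i$ and $i+1$, respectively. Such tests exist because the program ends by testing every register. The three slots of $B_c$ lie in the same strand as $B_{c+k}$. So the difference is $1$, $-2$ and $1$ for these three strands, and $0$ for all others.
\end{proof}

A \emph{link} of length $\ell\in\{p-1,p\}$ is a pair of slots $(t,t+\ell)$ of a finite strand with $\eta_\ell(t)=0$. For $\ell=p$ we also require that $t$ is not in a split block.

\begin{lemma}\label{lem:connected}
The links, taken as undirected edges, connect all slots of each finite strand.
\end{lemma}

\begin{proof}
First, some link joins any two consecutive blocks $B_c$ and $B_{c+k}$ of the strand. Let $t$ be the last slot of $B_c$. If $B_c$ is a split block, then $(t,t+p-1)$ is a link. Otherwise $(t,t+p)$ is a link, because $\eta_p(t)\neq0$ would mean that $B_c$ is a shift block of length $1$, and then $B_{c+k}$ would be empty.

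It remains to connect the slots within each block. Call an index $c$ \emph{quiet} if none of $B_{c-1},B_c,B_{c+1}$ is marked. For a quiet $c$, equation~\eqref{eq:window} gives $B_{c+k}=B_c+p$. The links $(t,t+p)$ for $t\in B_c$, together with the links $(t+1,t+p)$ for $t,t+1\in B_c$, then connect all of $B_c\cup B_{c+k}$. By the spacing of the marks, if $c$ is not quiet then $c-k$ is a non-negative quiet index. So this argument covers every block of the strand.
\end{proof}

\paragraph{Jobs.}
Let $V=12LU$. The instance has three types of jobs. The first two are:
\begin{description}
\item[X-\emph{jobs}:] For each $\spread$ instruction $e$, there are $2U$ jobs of length $p$, released at the start of its split block. Delaying $y_e$ of them by three units will represent the variable $y_e$.
\item[C-\emph{jobs}:] For each link $(t,t+\ell)$, there are $2V$ jobs of length $\ell$, released at time $t$. They carry load within a strand.
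\end{description}
In the \emph{reference placement}, all these jobs run without interruption. Exactly $V$ of the C-jobs of each link start one unit after their release time, and all other jobs start at their release time. Let $\rho_t$ be the resulting load of slot $t$; it is $0$ for $t\ge H$. Let $\delta_t=d_\tau$ if $t$ is the first slot of $Q_\tau$, and let $\delta_t=0$ for all other slots. The number of machines is $m=1+\max_t(\rho_t+|\delta_t|)$. The third type of jobs fills the remaining capacity.
\begin{description}
\item[F-\emph{jobs}:] At each time $t<H$ we release $m-\rho_t-\delta_t$ jobs of length $1$.
\end{description}
We add the F-jobs to the reference placement at their release times. The load of each slot $t<H$ is then $m-\delta_t$. (This may exceed $m$, so the reference placement need not be a feasible schedule.)

The \emph{price} of slot $t$ is $\pi(t)=(\Phi-\phi(t))/k$, and the price of a set of slots is the sum of their prices. Prices are non-increasing in $t$, and they are positive exactly for $t<H$. With $I_j=[r_j,r_j+p_j)$, let
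\[
\OPT=\sum_j\pi(I_j)-m\,\pi\bigl([0,H)\bigr).
\]
There are at most $2H$ links, and $|d_\tau|=O(LU)$. Thus $N$, $m$, $|\OPT|$ and all release times are at most $UL^{O(1)}$. The high-multiplicity encoding of the instance, and the number $\OPT$, can be computed in time polynomial in $L$ and $\log U$.

\begin{theorem}\label{thm:simulation}
The program has an accepting run if and only if the instance constructed above has a preemptive schedule with total delay at most $\OPT$. In that case it also has a non-preemptive schedule with total delay $\OPT$.
\end{theorem}

Both implications rest on the following lemma. Given a schedule, let $E_j$ be the set of slots used by job $j$, and let $\bar E_j=[C_j-p_j,C_j)$. Thus $\bar E_j$ is the translate of $I_j$ by $D_j$.

\begin{lemma}\label{lem:tight}
Every schedule has total delay at least $\OPT$. Equality holds if and only if all three of the following conditions are met.
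\begin{enumerate}
\item[(i)] For every job $j$, the sets $E_j$ and $\bar E_j$ have the same number of slots in each block.
\item[(ii)] For every job $j$, the interval $[r_j,r_j+D_j)$ can be partitioned into single slots $t$ with $\eta_{p_j}(t)=0$ and, only if $p_j=p$, whole split blocks.
\item[(iii)] Every slot $t<H$ has load $m$, and no slot of negative price is used.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\pi(t+\ell)-\pi(t)=\eta_\ell(t)/k-1$. Sliding $I_j$ to $\bar E_j$, one unit at a time, therefore gives
\[
\pi(\bar E_j)-\pi(I_j)=\frac1k\sum_{t=r_j}^{r_j+D_j-1}\eta_{p_j}(t)\;-\;D_j .
\]
Let $\mu_t$ be the load of slot $t$, so that $\sum_j\pi(E_j)=\sum_t\mu_t\pi(t)$. Summing over all jobs, we obtain
\[
\sum_jD_j-\OPT=\sum_j\bigl(\pi(E_j)-\pi(\bar E_j)\bigr)+\frac1k\sum_j\sum_{t=r_j}^{r_j+D_j-1}\eta_{p_j}(t)+\Bigl(m\,\pi\bigl([0,H)\bigr)-\sum_t\mu_t\pi(t)\Bigr).
\]
We show that the three terms on the right are non-negative, and that they vanish exactly under conditions (i), (ii) and (iii), respectively.

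For each $h$, the $h$-th slot of $E_j$ is not later than the $h$-th slot of $\bar E_j$. So its price is at least as high, with equality exactly when both slots are in the same block. This settles the first term.

For the second term we use Lemma~\ref{lem:eta}. If $p_j<p$, all summands are non-negative. A job of length $p$ is never released in the second or third slot of a split block. So $[r_j,r_j+D_j)$ meets each split block in a prefix of that block. The values of $\eta_p$ on a split block are $1,0,-1$. Hence a nonempty proper prefix contributes $1$, and a whole block contributes $0$. Outside the split blocks $\eta_p$ is non-negative.

The claim for the third term follows from $0\le\mu_t\le m$ and the signs of the prices.
\end{proof}

We now prove the two implications of Theorem~\ref{thm:simulation}.

\medskip
$(\Rightarrow)$ Suppose that the program has an accepting run. As the program is $U$-bounded, the system~\eqref{eq:system} has an integer solution with $0\le y_e\le2U$. Start from the reference placement and, for each $e$, delay $y_e$ of its X-jobs by three units. Each of them leaves the split block $B_c$ of $e$ and enters $B_c+p$. Let $\gamma_t$ be the total change in the load of slot $t$. Then $\sum_t|\gamma_t|\le6\cdot2U\cdot L=V$. By Lemma~\ref{lem:split} and~\eqref{eq:system}, we have $\gamma_t=0$ outside the finite strands, and
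\[
\sum_{t\in Q_\tau}\gamma_t=d_\tau\qquad\text{for every test }\tau .
\]

Next we move these changes to the first slot of each strand. Consider a link $(t,t+\ell)$. Changing the start of one of its C-jobs from $t$ to $t+1$ moves a unit of load from slot $t$ to slot $t+\ell$, and the opposite change moves a unit back. So each link can transfer up to $V$ units in either direction. By Lemma~\ref{lem:connected}, the strand $Q_\tau$ has a spanning tree of links, which we root at its first slot. Along each edge of the tree, transfer towards the root the sum of the $\gamma_t$ over the subtree below this edge. This amount is at most $V$ in absolute value.

The load of each slot $t$ now differs from its reference load by $\delta_t$. So it is $m$ for $t<H$ and $0$ for $t\ge H$. Every job occupies an interval of slots, and intervals with load at most $m$ can be assigned to $m$ machines greedily from left to right. The result is a non-preemptive schedule. It satisfies conditions (i) and (iii) of Lemma~\ref{lem:tight}. It also satisfies~(ii), since a delayed X-job waits for exactly one split block, and a delayed C-job waits for one slot $t$ with $\eta_{p_j}(t)=0$. Its total delay is therefore $\OPT$.

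\medskip
$(\Leftarrow)$ Consider a preemptive schedule with total delay at most $\OPT$. It satisfies all conditions of Lemma~\ref{lem:tight}. For each job fix a partition as in condition~(ii). Let $y_e$ be the number of jobs, of any type, whose partition has the split block of $e$ as one of its parts. We show that these non-negative integers satisfy~\eqref{eq:system}.

Fix a test $\tau$. In the reference placement, the total load of $Q_\tau$ is $m|Q_\tau|-d_\tau$. This total does not change if we move all C-jobs to their release times, because both ends of a link lie in the same strand. Hence
\begin{equation}\label{eq:before}
\sum_j|I_j\cap Q_\tau|=m|Q_\tau|-d_\tau .
\end{equation}
On the other hand, conditions (i) and (iii) give
\begin{equation}\label{eq:after}
\sum_j|\bar E_j\cap Q_\tau|=\sum_j|E_j\cap Q_\tau|=m|Q_\tau| .
\end{equation}
Now slide each $I_j$ to $\bar E_j$, following the parts of its partition. A single slot $t$ with $\eta_{p_j}(t)=0$ is exchanged for the slot $t+p_j$ of the same strand, so the number of slots in $Q_\tau$ stays the same. The split block $B_c$ of an instruction $e$ is exchanged for $B_c+p$, and by Lemma~\ref{lem:split} this changes the number by $a_{\tau e}$. Subtracting~\eqref{eq:before} from~\eqref{eq:after}, we get $\sum_ea_{\tau e}y_e=d_\tau$. So the program has an accepting run, and Theorem~\ref{thm:simulation} is proved.

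\section{Proofs of the Lower and Upper Bounds}
\label{sec:bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Theorems~\ref{thm:program} and~\ref{thm:simulation} turn an instance of {\VSS} into an equivalent scheduling instance with lengths in $\{1,q+4,q+5\}$. The equivalence holds whether or not preemption is allowed. The high-multiplicity encoding is computed in polynomial time. The number of jobs, all numbers in the instance, and the time needed to list the jobs one by one are at most
\begin{equation}\label{eq:size}
2^{O(q)}\,T\,(n\log T)^{O(1)},
\end{equation}
where the hidden constants are absolute.

(a) For $q=1$, {\VSS} is the $\NP$-hard problem \textsc{Subset Sum}, and the lengths are $1$, $5$ and $6$.

(b) By~\eqref{eq:size}, it suffices to know that {\VSS} with unary entries is $\mathrm{W}[1]$-hard with parameter $q$. We recall the standard reduction from \textsc{Multicolored Clique}. There we are given a graph on vertices $1,\dots,\nu$, properly colored with $h$ colors, and we look for a clique with one vertex of each color. This is $\mathrm{W}[1]$-hard with parameter $h$~\cite{FHRV09}.

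Take a coordinate with target $1$ for each color and for each unordered pair of colors, and a coordinate with target $\nu$ for each ordered pair of distinct colors. A vertex $a$ of color $i$ gives a vector with $1$ in coordinate $i$ and $a$ in all coordinates $(i,j)$. An edge between a vertex $a$ of color $i$ and a vertex $a'$ of color $j$ gives a vector with $1$ in coordinate $\{i,j\}$, with $\nu-a$ in $(i,j)$, and with $\nu-a'$ in $(j,i)$. All other entries are $0$. The solutions correspond exactly to the multicolored cliques, and we have $q=O(h^2)$ and $T=O(h^2\nu)$.

(c) We use a result of Bringmann, D\"urr and W\k{e}grzycki~\cite[Theorem~2.1]{BDW26}, which extends the bound for \textsc{Subset Sum} from~\cite{ABHS22}: assuming SETH, for every $q\ge1$ and $\varepsilon>0$, {\VSS} in dimension $q$ cannot be solved in time $2^{o(n)}T^{q-\varepsilon}$.

Let $q=p-5\ge2$, and suppose that the scheduling problem can be solved in time $O(N^{q-\varepsilon})$, where we may take $\varepsilon\le1$. By~\eqref{eq:size}, we can then solve {\VSS} in dimension $q$ in time
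\[
(T+T^{q-\varepsilon})(n\log T)^{O(1)}=O\bigl(n^{O(1)}\,T^{q-\varepsilon/2}\bigr),
\]
which contradicts SETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $m\le N$. In an optimal schedule a released, unfinished job waits only in slots of load $m$, since otherwise its last unit could be executed earlier. There are at most $pN/m$ such slots. So each job $j$ completes by time $r_j+\Delta$, where $\Delta=p+\lfloor pN/m\rfloor\le2pN/m$. Let $N_t$ be the number of jobs with $r_j\le t<r_j+\Delta$. Then $\sum_tN_t=N\Delta$.

The \emph{state} at time $t$ is the vector $(n_1,\dots,n_p)$, where $n_i$ counts the released jobs that have exactly $i$ units left. Slot $t$ contributes $n_1+\dots+n_p$ to the total flow time, so an optimal schedule is a cheapest path through the states. It is enough to keep the states with $n_1+\dots+n_p\le N_t$. In particular, slots with $N_t=0$ can be skipped.

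We break the transition from time $t$ to time $t+1$ into elementary steps. An intermediate node consists of a state, a class $i\in\{1,\dots,p\}$, and the number $h\le m$ of machines already used. We begin with $i=1$ and $h=0$. There are at most two choices at each node:
\begin{itemize}
\item If $n_i>0$ and $h<m$, we may run one job of class $i$. It drops to class $i-1$, or completes if $i=1$, and $h$ increases by one.
\item We may pass to class $i+1$. After class $p$, we add the jobs released at time $t+1$ and obtain a state of the next slot.
\end{itemize}
The classes are visited in increasing order, so no job runs twice in the same slot.

The resulting graph is acyclic. For fixed $p$, it has $O(mN_t^p)$ nodes and arcs for each slot with $N_t\ge1$. Its total size, and hence the time needed to find a cheapest path, is
\[
O\Bigl(mN^{p-1}\sum_tN_t\Bigr)=O(mN^p\Delta)=O(N^{p+1}).\qedhere
\]
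\end{proof}

\end{document}
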